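# Secrecy Rates for Recent Messages on a Slotted Multiple Access Wiretap Channel when Old Messages are Declassified

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shah and Sharma reach the Shannon capacity region of a multiple access wiretap channel (MAC-WT) by protecting only recent messages and using old ones as keys. We ask what remains of this gain if the old messages are actually given to the eavesdropper. Encoders may know their messages a bounded number of slots in advance. For a discrete memoryless channel with one user we find the capacity, as a supremum over superposition layers. It can exceed the Csiszár–Körner secrecy capacity, and we evaluate it for every erasure main channel with a binary symmetric eavesdropper. For two users the sum rate is at most $(C+C_s)/2$, where $C$ is the Shannon sum capacity and $C_s$ is the secrecy capacity of cooperating users. Finally we consider a fast fading MAC-WT whose gains are independent, have bounded densities and finite variances, and are unknown to the users. At power $P$ its ordinary secrecy sum capacity is $O(\log\log P)$. With declassification the sum capacity has order $\log P$ whenever the magnitude of the ratio of the users' gains has different laws at the two receivers.

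---

Wyner [1] showed that channel noise can keep a message from an eavesdropper (Eve) while the legitimate receiver (Bob) decodes it. Csiszár and Körner [2] found the secrecy capacity of every discrete memoryless wiretap channel. Rate regions for the MAC-WT were obtained in [3], and with strong secrecy in [4] and [5]. For a fading MAC-WT, secrecy rates of order $\log P$ are achieved in [6] and [7] by alignment, which needs channel state information (CSI) at the transmitters.

These rates generally lie below the Shannon capacity, and the loss can be avoided by protecting less. Secure multiplex coding [8] protects messages one at a time. Shah and Sharma protect any fixed number of recent messages jointly, for a single user in [9] and for a MAC-WT in [10]. They encrypt new messages with old ones. In a footnote they justify their criterion by observing that old secrets are often declassified by law.

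A declassified message, however, is known to Eve, and so is useless as a key. This raises a question which to our knowledge has not been studied: *at what rates can recent messages be kept secret when all older messages are published?* One might expect the chain rule to reduce this to ordinary secrecy. It does not, because a message has to be hidden only from what Eve receives *before* its publication. Afterwards the users may say things that would have exposed it. These can unlock for Bob a further secret in a codeword that he received long ago.

We build a coding scheme on this observation, allowing each encoder to see its messages a bounded number of slots ahead. For a discrete memoryless channel with one user we prove that the scheme is optimal. The capacity adds up Bob's advantage over all the layers in which he has one. Eve's advantage in the other layers is paid for with public rate instead of secret rate. It follows that at most half of the gap between the secrecy capacity and the Shannon capacity survives declassification, and we prove a sum-rate version of this bound for two users. In a fast fading MAC-WT without transmitter CSI, the surviving share at high power can be arbitrarily close to one half.

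The closest earlier model is the causal disclosure of Schieler and Cuff [11] (see also [12]). There Eve learns past source symbols, but she holds the entire transmission from the start, so the effect studied here does not arise. Superposed wiretap layers are surveyed in [13]. Sums of layerwise information differences occur in interactive key agreement [14], and limits over unboundedly many auxiliary variables are studied through concavity in [15]. Our binary example builds on the analysis of $I(X;Y)-I(X;Z)$ in [16]. We also use soft covering [17] and the aligned images argument of Davoodi and Jafar [18].

Section 1 gives the model. Section 2 presents the coding scheme. Section 3 proves the converse and evaluates the capacity in two cases. Section 4 treats fading, and Section 5 concludes. Two lemmas are proved in the Appendix.

A bar denotes the vector of symbols in one slot. We write $A_{i:j}=(A_i,\ldots,A_j)$ and $x^+=\max(x,0)$. The function $h$ is binary entropy and $\|\cdot\|$ is total variation distance. Logarithms are to base 2 unless stated otherwise.

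## 1. Multiple Access Wiretap Channel with Declassification

The channel $p(y,z|x_1,x_2)$ is memoryless and, until Section 4, has finite alphabets. Bob receives $Y$ and Eve receives $Z$. We put $X=(X_1,X_2)$. There is no feedback and no shared key. We assume that each user either can reach Bob at a positive rate when secrecy is ignored, or is *absent* (has a single input symbol).

Time is divided into slots of $n$ channel uses. The message pair $W_k=(W_k^{(1)},W_k^{(2)})$ is due at Bob at the end of slot $k$. Fix a window length $N\ge1$. The collective criterion of [10] is that $I(W_{k-N+1:k};\overline Z_{1:k})/n$ be small. We also give Eve every message that has left the window, so the leakage in slot $k$ is

$$
\mathcal L_k=I\big(W_{k-N+1:k};\,\overline Z_{1:k},\,W_{1:k-N}\big).\tag{1}
$$

**Definition 1.1.** In a code with rates $(R_1,R_2)$, look-ahead $\Delta$ and start-up time $k_0$, the messages are independent and uniform. The message $W_k^{(i)}$ is empty for $k\le k_0$ and has $\lfloor nR_i\rfloor$ bits for $k>k_0$. User $i$ forms its input in slot $k$ from $W^{(i)}_{1:k+\Delta}$ and its private randomness. Bob estimates $W_k$ from $\overline Y_{1:k}$.

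The rates are *achievable* if, for some fixed $\Delta$ and $k_0$, there are codes such that for every $k$ the error probability for $W_k$ and $\mathcal L_k/n$ tend to zero as $n\to\infty$. The closure of the set of achievable pairs is $\mathcal C_d$.

Look-ahead amounts to a bounded decoding delay, with the period of secrecy counted from delivery.

By *ordinary secrecy* we mean that the whole message pair $W$ of a block code satisfies $I(W;\overline Z)/n\to0$. Using such a code independently in every slot shows that $\mathcal C_d$ contains the ordinary secrecy capacity region. Define

$$
C=\max_{p(x_1)p(x_2)}I(X;Y),\qquad C_s=\max_{V\leftrightarrow X\leftrightarrow(Y,Z)}\big[I(V;Y)-I(V;Z)\big].
$$

**Theorem 1.1** ([2]; [4], [5]). *A single sender who controls $X$ has ordinary secrecy capacity $C_s$. For independent $X_1,X_2$, the ordinary secrecy capacity region of the MAC-WT contains all nonnegative pairs with*

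$$
\begin{aligned}
R_1&\le I(X_1;Y|X_2)-I(X_1;Z),\\
R_2&\le I(X_2;Y|X_1)-I(X_2;Z),\\
R_1+R_2&\le I(X;Y)-I(X;Z).
\end{aligned}
$$

Our results are expressed through the following quantities.

**Definition 1.2.** A *layering* consists of an input $X$, finite-valued variables $S_1,\ldots,S_m$ with $S_{1:m}\leftrightarrow X\leftrightarrow(Y,Z)$, and an integer $0\le\ell\le m$. Put

$$
b_j=I(S_j;Y|S_{1:j-1}),\qquad e_j=I(S_j;Z|S_{1:j-1}).
$$

The layers $j\le\ell$ are *open*. A layer $j>\ell$ is a *message layer* if $b_j>e_j$ and a *cover layer* otherwise. Define

$$
\beta=\sum_{j\le\ell}b_j,\qquad \gamma=\sum_{j>\ell}(b_j-e_j)^+,\qquad \lambda=\sum_{j>\ell}(e_j-b_j)^+ .
$$

The layering is *distributed* if each layer is assigned to a user who is not absent, and $X_1$ together with the layers of user 1 is independent of $X_2$ together with the layers of user 2. Then $\beta_i,\gamma_i,\lambda_i$ denote the same sums over the layers of user $i$.

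With $U=S_{1:\ell}$ and $V=S_{1:m}$, the chain rule gives

$$
\beta=I(U;Y),\qquad \beta+\gamma\le I(X;Y),\qquad \gamma-\lambda=I(V;Y|U)-I(V;Z|U)\le C_s.\tag{2}
$$

Ordinary wiretap coding thus earns $\gamma-\lambda$. In the next section we earn $\gamma$.

## 2. Enhancing the Secrecy Rates by Delayed Hints

An example shows the idea. User 1 sends uniform bits $u_1,\ldots,u_m$ and user 2 sends uniform bits $v_1,\ldots,v_m$. Eve sees every $u_j\oplus v_j$. Bob sees $u_1$ and every $u_{j+1}\oplus v_j$. Then $u_1$ reaches Bob in secret. Once $u_1$ is declassified Eve knows $v_1$, so user 2 loses nothing by announcing it in public. This hint gives Bob $u_2$, which $v_2$ still hides from Eve. Each declassification releases one more secret bit.

In general, the cover layers play the role of the $v_j$ and the open layers carry the hints.

**Theorem 2.1.** *Let a distributed layering satisfy $\lambda_i\le\beta_i$ for $i=1,2$. Then $(\gamma_1,\gamma_2)\in\mathcal C_d$ for every $N$. This pair is approached by codes whose error probability and unnormalized leakage $\mathcal L_k$ tend to zero uniformly in $k$. If $\gamma_i+\lambda_i\le\beta_i$ for $i=1,2$, the same holds with $\Delta=0$.*

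*Proof.* Take $\delta>0$ with $b_j-e_j>2\delta$ in every message layer. Layer $j$ carries a bit string $M_j$, its *index*.

- In an open layer, $M_j$ has $\lfloor n(b_j-\delta)^+\rfloor$ bits.
- In a message layer, $M_j=(A_j,K_j)$. Here $A_j$ has $\lfloor n(b_j-e_j-2\delta)\rfloor$ bits and $K_j$ has $\lceil n(e_j+\delta)\rceil$ bits.
- In a cover layer, $M_j=K_j$ has $\lceil n(e_j+\delta)\rceil$ bits. The *hint* $D_j$ is $K_j$ without its last $\lfloor n(b_j-\delta)^+\rfloor$ bits.

Strings $A_j$ and $D_j$ not defined above are empty.

In every slot we use the superposition code of Lemma A.1. For independent uniform indices it has two properties, with $\epsilon_n=O(n^{-2})$.

**(a)** Each $M_j$ can be decoded from $(\overline Y,M_{1:j-1},D_j)$ with error probability at most $\epsilon_n$.

**(b)** For each message layer $j$ there is a law $\Pi_{j-1}$, depending only on $M_{1:j-1}$, such that
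$$\mathsf E\big\|P_{\overline Z|M_{1:j-1},A_j}-\Pi_{j-1}\big\|\le\epsilon_n.$$

*Encoding:* Write $M_{s,j},A_{s,j},K_{s,j}$ for the strings used in slot $s$. For $j>\ell$, layer $j$ of slot $s$ is *due* in slot $s+jN$. Take $\Delta=k_0=mN$. For $k>k_0$, the message $W_k^{(i)}$ is the concatenation of the strings $A_{k-jN,j}$ over the message layers $j$ of user $i$. All $K_{s,j}$, and those $A_{s,j}$ due by slot $k_0$, are private uniform bits.

In slot $k$ each user writes its hints that are due in slot $k$ into its open indices, and pads these with private uniform bits. The hints come from distinct earlier slots. Hence the indices of any one slot are independent and uniform, as (a) and (b) require.

A hint has at most $n(e_j-b_j+2\delta)+2$ bits. Since $\lambda_i\le\beta_i$, at most $2m(n\delta+1)$ bits per user fail to fit. The users take turns sending these with ordinary channel codes in a short second part of the slot. For large $n$ this part needs at most $c\delta n$ channel uses, where $c$ depends only on $m$ and the channel. The rates therefore tend to $(\gamma_1,\gamma_2)$ as $n\to\infty$ and then $\delta\to0$.

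*Decoding:* At the end of every slot Bob decodes its open layers and its second part. He then has the hints due in that slot. He decodes layer $j>\ell$ of slot $s$ at the end of slot $s+jN$, when the earlier layers and the hint are available. The estimate of $W_k$ rests on a number of decoding steps bounded in terms of $m$. By (a) and a union bound on the first wrong step, its error probability tends to zero uniformly in $k$.

*Leakage Rate Analysis:* Fix $k>k_0$ and let $k'=k+N-1$. For each message layer $j$, put $s_j=k-jN$. These are the distinct slots that carry $W_k$. Call the strings

$$
K_{s_j,j},\ M_{s_j,j+1},\ \ldots,\ M_{s_j,m}\qquad(j\text{ a message layer})
$$

*hidden*. Let $\Omega$ consist of all strings $A_{s,j}$, $K_{s,j}$ and padding bits of slots $1,\ldots,k'$, except for $W_k$ and the hidden strings. Then $\Omega$, $W_k$ and the hidden strings are independent.

No hint is ever taken from $K_{s_j,j}$, and all other hidden strings are due in slot $k+N$ or later. Hence $\Omega$ determines $W_{1:k-1}$ and every hint sent up to slot $k'$. It therefore determines, up to slot $k'$, the contents of all second parts, all indices of slots other than the $s_j$, and the indices $M_{s_j,1:j-1}$.

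Given $(\Omega,W_k)$, Eve's outputs in the different slots and parts of slots are independent. Only in the first parts of the slots $s_j$ does their law depend on $W_k$. There it is $P_{\overline Z|M_{1:j-1},A_j}$, evaluated at the indices of slot $s_j$.

Replace each of these laws by $\Pi_{j-1}$. By (b), the joint law of $(W_k,\Omega,\overline Z_{1:k'})$ moves by at most $m\epsilon_n$. Under the new law $W_k$ is independent of $(\Omega,\overline Z_{1:k'})$. So the true law is within $\eta=2m\epsilon_n$ of the product of its two marginals.

A law at distance $x$ from the uniform law on a finite set $\mathcal W$ has entropy at least $(1-x)\log|\mathcal W|-h(x)$. Apply this to the conditional laws of $W_k$ and use the concavity of $h$. For large $n$,

$$
I(W_k;\overline Z_{1:k+N-1},W_{1:k-1})\le I(W_k;\Omega,\overline Z_{1:k'})\le \eta n\gamma+h(\eta)\longrightarrow0.\tag{3}
$$

Since the messages are independent,

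$$
\mathcal L_k=\sum_{r=k-N+1}^{k}I(W_r;\overline Z_{1:k},W_{1:r-1}).
$$

In each term $k\le r+N-1$, so (3) applies. This proves the first claim.

*Removing the look-ahead:* Suppose $\gamma_i+\lambda_i\le\beta_i$. Let all $A_{s,j}$ be private uniform bits, and let $A_k^{(i)}$ collect those of user $i$ that are due in slot $k$. In slot $k>k_0$, user $i$ sends $W_k^{(i)}\oplus A_k^{(i)}$ along with its hints. The bound on the number of bits that fail to fit is unchanged.

These ciphertexts are uniform and independent of all the strings $A_{s,j}$ and $K_{s,j}$. So they can be treated as padding and included in $\Omega$. The argument above now bounds $I(A_k^{(1)},A_k^{(2)};\Omega,\overline Z_{1:k'})$. This equals $I(W_k;\Omega,\overline Z_{1:k'})$, because $\Omega$ contains the ciphertexts of slot $k$. Also $\Omega$ still determines $W_{1:k-1}$. Hence (3) holds again. $\square$

## 3. Capacity of Discrete Memoryless Channels with Declassification

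We first note that layerings can be mixed. Given finitely many layerings, select one by a random index $J$. Let the single open layer consist of $J$ and the open layers of the selected layering. Then list the other layers of the first layering, those of the second, and so on, each replaced by a constant unless its layering is selected. For this *mixture*, $\gamma$ and $\lambda$ equal the averages of the given values, and $\beta$ is at least the average.

**Theorem 3.1.** *For a discrete memoryless MAC-WT and any $N$, every $(R_1,R_2)\in\mathcal C_d$ satisfies*

$$
R_1+R_2\le\sup\ \min\{\gamma,\ \beta+\gamma-\lambda\},\tag{4}
$$

*where the supremum is over all layerings, distributed or not. Moreover,*

$$
R_1+R_2\le\frac{C+C_s}{2}.\tag{5}
$$

*Proof.* Consider the first $L>k_0$ slots of a sequence of codes as in Definition 1.1. Number the channel uses $t=1,\ldots,Ln$, write $X_t$ for the input pair at time $t$, and let $k(t)$ be the slot containing $t$. Since the messages are independent, (1) gives

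$$
I(W_k;\overline Z_{1:k}|W_{1:k-1})\le\mathcal L_k=o(n).\tag{6}
$$

We use the telescoping identity of [2]: for any variable $Q$ and any $\tau$,

$$
H(Y_{1:\tau}|Q)-H(Z_{1:\tau}|Q)=\sum_{t\le\tau}\big[H(Y_t|Z_{1:t-1},Y_{t+1:\tau},Q)-H(Z_t|Z_{1:t-1},Y_{t+1:\tau},Q)\big].\tag{7}
$$

For $k(t)\le k\le L$, define

$$
F_{t,k}=(Z_{1:t-1},\,Y_{t+1:kn},\,W_{1:k-1}).
$$

For fixed $t$, each variable in the list

$$
F_{t,k(t)},\ \ (F_{t,k(t)},W_{k(t)}),\ \ F_{t,k(t)+1},\ \ (F_{t,k(t)+1},W_{k(t)+1}),\ \ \ldots,\ \ (F_{t,L},W_L)
$$

contains the one before it. Call the first $U_t$ and the last $V_t$. The channel is memoryless and has no feedback, so $V_t\leftrightarrow X_t\leftrightarrow(Y_t,Z_t)$. Thus the list is a layering, which we take with $\ell=1$. Denote its parameters by $\beta^{[t]},\gamma^{[t]},\lambda^{[t]}$.

For the first bound we have

$$
\begin{aligned}
H(W_k)-o(n)&\overset{(a)}{\le} I(W_k;\overline Y_{1:k}|W_{1:k-1})-I(W_k;\overline Z_{1:k}|W_{1:k-1})\\
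&\overset{(b)}{=}\sum_{t\le kn}\big[I(W_k;Y_t|F_{t,k})-I(W_k;Z_t|F_{t,k})\big].
\end{aligned}\tag{8}
$$

Here $(a)$ uses Fano's inequality and (6). Step $(b)$ is the difference of (7) for $Q=W_{1:k-1}$ and for $Q=W_{1:k}$, with $\tau=kn$. Each bracket is $b_j-e_j$ for a non-open layer at time $t$, and different $k$ give different layers. Summing over $k$,

$$
H(W_{1:L})-o(n)\le\sum_t\gamma^{[t]}.\tag{9}
$$

For the second bound, (2) gives

$$
\beta^{[t]}+\gamma^{[t]}-\lambda^{[t]}=H(Y_t)-H(Z_t|U_t)-\big[H(Y_t|V_t)-H(Z_t|V_t)\big].\tag{10}
$$

We sum the three terms over $t$. First, $\sum_tH(Y_t)\ge H(\overline Y_{1:L})$. Next,

$$
\begin{aligned}
\sum_tH(Z_t|U_t)&\overset{(a)}{\le}\sum_kH(\overline Z_k|\overline Z_{1:k-1},W_{1:k-1})\\
&\overset{(b)}{=}H(\overline Z_{1:L},W_{1:L})-\sum_kH(W_k|\overline Z_{1:k},W_{1:k-1})\\
&\overset{(c)}{=}H(\overline Z_{1:L}|W_{1:L})+o(n).
\end{aligned}
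$$

Here $(a)$ drops Bob's outputs from the conditioning, $(b)$ is the chain rule in the order $\overline Z_1,W_1,\overline Z_2,W_2,\ldots$, and $(c)$ uses (6). Finally, by (7), the brackets in (10) add up to $H(\overline Y_{1:L}|W_{1:L})-H(\overline Z_{1:L}|W_{1:L})$. Together with Fano's inequality these give

$$
\sum_t\big(\beta^{[t]}+\gamma^{[t]}-\lambda^{[t]}\big)\ge I(W_{1:L};\overline Y_{1:L})-o(n)=H(W_{1:L})-o(n).\tag{11}
$$

By (9) and (11), the uniform mixture of the $Ln$ layerings has

$$
\min\{\gamma,\beta+\gamma-\lambda\}\ge(1-k_0/L)(R_1+R_2)-o(1).
$$

Letting $n\to\infty$ and then $L\to\infty$ proves (4).

The two inputs at time $t$ are independent. So (2) gives $\beta^{[t]}+\gamma^{[t]}\le C$ and $\gamma^{[t]}-\lambda^{[t]}\le C_s$. Adding (9) and (11) now proves (5). $\square$

For one user the inner and outer bounds meet.

**Theorem 3.2.** *For a discrete memoryless wiretap channel with a single user, the capacity under Definition 1.1 is, for every $N\ge1$,*

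$$
C_d=\sup\{\gamma:\ \lambda\le\beta\}=\sup\ \min\{\gamma,\ \beta+\gamma-\lambda\},\tag{12}
$$

*with both suprema taken over layerings. It satisfies $C_s\le C_d\le(C_s+C)/2$, and it is unchanged under strong secrecy.*

*Proof.* With one user every layering is distributed. By Theorems 2.1 and 3.1, the capacity under either weak or strong secrecy lies between the two suprema. It remains to show that the second is at most the first.

If $\lambda\le\beta$, the minimum in (12) is $\gamma$ and there is nothing to prove. Suppose $\lambda>\beta$. There is a layering with parameters $(\beta,(\gamma-\lambda)^+,0)$: take the open layer $U$, followed by the single layer $V$ if $\gamma>\lambda$ and by nothing otherwise. Mix it with the given layering, giving the latter weight $\beta/\lambda$. The mixture has $\lambda'=\beta\le\beta'$ and

$$
\gamma'\ge\frac\beta\lambda\,\gamma+\Big(1-\frac\beta\lambda\Big)(\gamma-\lambda)=\beta+\gamma-\lambda.
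$$

This proves (12). The bounds on $C_d$ follow from Theorem 1.1 and (5). $\square$

Call Bob *less noisy* if $I(V;Y)\ge I(V;Z)$ for every joint law with $V\leftrightarrow X\leftrightarrow(Y,Z)$. Degraded channels are of this kind. For such channels declassification removes the whole sum-rate gain of [10].

**Theorem 3.3.** *If Bob is less noisy in a discrete memoryless MAC-WT, the largest sum rate in $\mathcal C_d$ equals the ordinary secrecy sum capacity,*

$$
\max_{p(x_1)p(x_2)}\big[I(X;Y)-I(X;Z)\big].
$$

*Proof.* Append $X$ to any layering as a last layer. Every layer, open or not, has $b_j\ge e_j$. Hence $\gamma\le I(X;Y)-I(X;Z)$, and (9) gives the upper bound. Conversely, for independent inputs the pair

$$
\big(I(X_1;Y)-I(X_1;Z),\ \ I(X_2;Y|X_1)-I(X_2;Z|X_1)\big)
$$

is nonnegative and lies in the region of Theorem 1.1. $\square$

In the following family, $C_d$ exceeds $C_s$ whenever Bob is not less noisy.

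**Theorem 3.4.** *Let a single user send a bit. Bob receives it with probability $a\in(0,1)$ and sees an erasure otherwise. Eve receives it through a binary symmetric channel with crossover probability $q\in(0,1/2)$. Put $\theta=1-2q$. Then*

$$
C_d=\max_{0\le p\le1/2}\Big[a\log\frac1{1-p}-D_{\rm b}(q\,\|\,q+\theta p)\Big],\tag{13}
$$

*where $D_{\rm b}$ is binary relative entropy. If $a\ge\theta^2$, then $C_d=C_s$. If $a<\theta^2$, then $C_d>C_s$ and no layering attains the suprema in (12).*

*Proof.* We use natural logarithms. For $P(X=1)=p$, let

$$
f(p)=I(X;Y)-I(X;Z)=a\,h(p)-h(q+\theta p)+h(q).
$$

This function is symmetric about $1/2$ and vanishes at $0$ and $1$. The bracket in (13) equals $g(p)=f(p)-pf'(p)$, and $g'(p)=-pf''(p)$. With $x=1-2p$,

$$
f''(p)=\frac{4\theta^2}{1-\theta^2x^2}-\frac{4a}{1-x^2}.
$$

For any layering, $\pi_j=P(X=1|S_{1:j})$ is a martingale, and

$$
b_j-e_j=\mathsf Ef(\pi_{j-1})-\mathsf Ef(\pi_j).\tag{14}
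$$

If $a\ge\theta^2$, then $f$ is concave, so Bob is less noisy by (14). Theorem 3.3 gives $C_d=C_s=f(1/2)=g(1/2)$. This is the maximum in (13), since $g$ is nondecreasing.

Now let $a<\theta^2$. There is $p_0\in(0,1/2)$ such that $f$ is strictly convex on $\mathcal J=[p_0,1-p_0]$ and strictly concave on each side of $\mathcal J$. The maximum in (13) is $\Gamma=g(p_0)>0$.

*Upper bound:* Let $F$ be symmetric about $1/2$, equal to $f(p)-pf'(p_0)$ on $[0,p_0]$, and equal to $\Gamma$ on $\mathcal J$. It is continuously differentiable on $(0,1)$, with $F''=\min(f'',0)$. Hence $F$ and $F-f$ are both concave. Also $0\le F\le\Gamma$, and $F<\Gamma$ outside $\mathcal J$. By (14) and Jensen's inequality,

$$
(b_j-e_j)^+\le\mathsf EF(\pi_{j-1})-\mathsf EF(\pi_j).\tag{15}
$$

Summing over $j>\ell$ gives $\gamma\le\Gamma$.

Suppose $\gamma=\Gamma$. Then $\mathsf EF(\pi_\ell)=\Gamma$, and (15) is an equality for all $j>\ell$. For the first message layer $j$, it follows that $\pi_{j-1}\in\mathcal J$ almost surely and that

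$$
\mathsf E(F-f)(\pi_j)=\mathsf E(F-f)(\pi_{j-1}).
$$

But the concave function $F-f$ is not affine on any neighbourhood of a point of $\mathcal J$. So $\pi_j=\pi_{j-1}$ almost surely, contradicting $b_j>e_j$. Thus every layering has $\gamma<\Gamma$. Since a single layer attains $\gamma=C_s$, we also get $C_s<\Gamma$.

*Lower bound:* Any finite-valued martingale $\pi_0,\ldots,\pi_m$ in $[0,1]$ with constant $\pi_0$ comes from a layering: take $S_j=\pi_j$ and let $X=1$ with conditional probability $\pi_m$.

Fix $p_1<p_0$ close to $p_0$. Start at $1/2$, and let one open layer move the martingale to $p_1$ or $1-p_1$. Then run $r$ rounds of two steps each, with $0$ and $1$ absorbing:

1. Move from $p_1$ to $\{0,p_0\}$, and from $1-p_1$ to $\{1,1-p_0\}$.
2. Move from $p_0$ or $1-p_0$ to $\{p_1,1-p_1\}$.

The martingale property fixes all transition probabilities. A round avoids absorption with probability $\omega=p_1/p_0$. By (14), the two steps of round $u=0,\ldots,r-1$ have $b_j-e_j$ equal to

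$$
\omega^u\big[f(p_1)-\omega f(p_0)\big]\qquad\text{and}\qquad\omega^{u+1}\big[f(p_0)-f(p_1)\big].
$$

The first is positive by strict concavity. The second is negative, because $f'(p_0)<f'(1/2)=0$. Letting $r\to\infty$ and then $p_1\to p_0$ gives

$$
\gamma\to\Gamma,\qquad\lambda\to-p_0f'(p_0),\qquad\beta\to a\big(\ln2-h(p_0)\big).
$$

With $x=1-2p_0$, the limit of $\beta-\lambda$ is

$$
\begin{aligned}
a\ln(1+x)-(1-x)\,\theta\operatorname{artanh}(\theta x)
&\overset{(a)}{\ge}a\ln(1+x)-\frac{(1-x)\,\theta^2x}{1-\theta^2x^2}\\
&\overset{(b)}{=}a\Big[\ln(1+x)-\frac{x}{1+x}\Big]>0.
\end{aligned}
$$

Here $(a)$ uses $\operatorname{artanh}y\le y/(1-y^2)$, and $(b)$ uses $f''(p_0)=0$. So these layerings eventually satisfy $\lambda\le\beta$, and Theorem 3.2 gives $C_d=\Gamma$. $\square$

**Remark.** For $a=1/2$ and $q=0.1$, numerical evaluation gives $C_s\approx0.032$ and $C_d\approx0.046$ bits. Here $\lambda\approx0.036$ and $\beta\approx0.172$ in the limit. Thus $\gamma+\lambda<\beta$, and by Theorem 2.1 this capacity needs no look-ahead.

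## 4. Fading MAC-WT

We now take real inputs and the outputs

$$
Y=\widetilde H_1X_1+\widetilde H_2X_2+\xi,\qquad Z=\widetilde G_1X_1+\widetilde G_2X_2+\xi',
$$

where $\xi$ and $\xi'$ are standard Gaussian. The four gains and the two noises are independent and are drawn afresh at each channel use. Thus the fading is fast, whereas in [10] it is slow. Each gain has a bounded density and finite variance. Bob and Eve know all the gains, and the users know only their laws. Each user has expected average power at most $P$ in every slot. Logarithms in this section are natural.

The Shannon sum capacity is $\frac12\log P+O(1)$. Let $R_s(P)$ and $R_d(P)$ be the sum capacities under ordinary secrecy and under Definition 1.1. Define

$$
d=\sup_{\rho>0}\left|\,\mathsf E\frac{\rho\widetilde H_1^2}{\rho\widetilde H_1^2+\widetilde H_2^2}-\mathsf E\frac{\rho\widetilde G_1^2}{\rho\widetilde G_1^2+\widetilde G_2^2}\,\right|.\tag{16}
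$$

After division by $\rho$, the two expectations are the Stieltjes transforms of $\widetilde H_2^2/\widetilde H_1^2$ and $\widetilde G_2^2/\widetilde G_1^2$. Hence $d>0$ unless $|\widetilde H_1/\widetilde H_2|$ and $|\widetilde G_1/\widetilde G_2|$ have the same law.

**Theorem 4.1.** *For this channel and every $N$, as $P\to\infty$,*

$$
R_s(P)\le2\log\log P+O(1),\tag{17}
$$

$$
\Big(\frac d{1+d}-o(1)\Big)\frac12\log P\ \le\ R_d(P)\ \le\ \frac14\log P+\log\log P+O(1).\tag{18}
$$

*For codes with $\Delta=0$, the lower bound holds with $d/(1+2d)$ in place of $d/(1+d)$.*

*Proof. Upper bounds:* Repeat the derivation of (8), (9) and (11), conditioning throughout on the whole sequence of gains. This sequence is independent of the messages and inputs. Entropies of outputs become differential entropies, which are finite because of the noise and the power constraint.

The average over $t$ of $\beta^{[t]}+\gamma^{[t]}$ is at most $\frac12\log P+O(1)$. For a law $\mu$ of $X$, put

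$$
f(\mu)=I(X;Y|\widetilde H)-I(X;Z|\widetilde G),
$$

where $\widetilde H=(\widetilde H_1,\widetilde H_2)$ and $\widetilde G=(\widetilde G_1,\widetilde G_2)$. The gains at time $t$ are independent of $X_t$, $V_t$ and the remaining gains. Therefore

$$
\gamma^{[t]}-\lambda^{[t]}=\mathsf Ef(\mu_t)-\mathsf Ef(\mu_t'),
$$

where $\mu_t$ and $\mu_t'$ are the conditional laws of $X_t$ given the remaining gains and, respectively, $U_t$ and $V_t$.

Apply Lemma A.2 to both terms with $\varepsilon=1/\log P$. The time average of $\mathsf E\log(2+|X_t|)$ is at most $\log(2+\sqrt{2P})$. So the average of $\gamma^{[t]}-\lambda^{[t]}$ is at most $2\log\log P+O(1)$. Adding (9) and (11) gives the upper bound in (18).

An ordinary code is the case $L=1$, $k_0=0$. Then the right side of (8) is $\sum_t(\gamma^{[t]}-\lambda^{[t]})$, which gives (17).

*Lower bound:* We let each input be a sum of independent centred Gaussian variables, some of which are layers. Theorem 2.1 applies to such layerings, with the gains included in the outputs, provided $\mathsf EX_i^2\le P/4$. Indeed, its proof needs only Lemma A.1, which covers this case, and ordinary channel codes of positive rate.

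Suppose the parts of $X_1$ and $X_2$ that remain after some layers have powers $u$ and $v$. Put

$$
\phi(u,v)=\frac12\,\mathsf E\log\frac{1+u\widetilde H_1^2+v\widetilde H_2^2}{1+u\widetilde G_1^2+v\widetilde G_2^2}.
$$

Then $b_j-e_j$ is the decrease of $\phi$ when layer $j$ is removed. As $\tau\to\infty$,

$$
\phi(\rho\tau,\tau)\to\psi(\rho)=\frac12\,\mathsf E\log\frac{\rho\widetilde H_1^2+\widetilde H_2^2}{\rho\widetilde G_1^2+\widetilde G_2^2}.
$$

The limit is finite, since the assumptions make the logarithm of the magnitude of each gain integrable.

The difference inside (16) is $2\rho\psi'(\rho)$, and interchanging the users replaces it by its negative at $1/\rho$. We may assume $d>0$. After such an interchange if necessary, choose $\rho>0$ and $r>1$ so that

$$
\kappa=\psi(\rho)-\psi(\rho/r)>0
$$

and $\kappa/(\frac12\log r)$ is as close to $d$ as desired.

Let $\tau_u=\tau_0r^u$ with $\tau_0\ge1$. For an integer $\nu$ and a number $\Lambda\ge1$, use the following layers in order:

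1. An open layer of user 2, with power $\Lambda\tau_\nu$.
2. For $u=\nu,\ldots,1$, a layer of user 1 with power $\rho(\tau_u-\tau_{u-1})$, followed by a layer of user 2 with power $\tau_u-\tau_{u-1}$.

The users also add noise of powers $\rho\tau_0$ and $\tau_0$. In round $u$ the remaining powers change as

$$
(\rho\tau_u,\tau_u)\ \to\ (\rho\tau_{u-1},\tau_u)\ \to\ (\rho\tau_{u-1},\tau_{u-1}).
$$

Their ratio goes from $\rho$ to $\rho/r$ and back. Given $0<\eta<\kappa$, fix $\tau_0$ so large that in every round the two values of $b_j-e_j$ are within $\eta$ of $\kappa$ and $-\kappa$. Then

$$
\nu(\kappa-\eta)\le\gamma_1\le\nu(\kappa+\eta),\qquad\lambda_2\le\nu(\kappa+\eta),\qquad\gamma_2=\lambda_1=0.
$$

The open layer has

$$
\beta_2\ge\frac12\log\Lambda+\frac12\,\mathsf E\log\frac{\widetilde H_2^2}{1+\rho\widetilde H_1^2+\widetilde H_2^2}.
$$

Thus $\lambda_2\le\beta_2$ if $\frac12\log\Lambda=\nu(\kappa+\eta)+c$, for a suitable constant $c$. Both total powers are $O(\Lambda\tau_\nu)$, so the power condition allows

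$$
\nu=\frac{\frac12\log P}{\frac12\log r+\kappa+\eta}-O(1).
$$

By Theorem 2.1, $R_d(P)\ge\nu(\kappa-\eta)$. Letting $\eta\to0$ and $\kappa/(\frac12\log r)\to d$ gives the lower bound in (18).

For $\Delta=0$, put an open layer of user 1 with power $\Lambda^2\tau_\nu$ in front of all the others. It has

$$
\beta_1\ge\frac12\log\Lambda+\frac12\,\mathsf E\log\frac{\widetilde H_1^2}{1+\rho\widetilde H_1^2+2\widetilde H_2^2},
$$

so $\beta_1\ge\gamma_1$ if $c$ is large enough. The last part of Theorem 2.1 now applies. The denominator in the expression for $\nu$ becomes $\frac12\log r+2(\kappa+\eta)$, which gives $d/(1+2d)$. $\square$

**Remark (The share one half is sharp).** Let the gains be centred Gaussian. For independent standard Gaussians $\zeta_1,\zeta_2$ and $s>0$, polar coordinates give

$$
\mathsf E\frac{s^2\zeta_1^2}{s^2\zeta_1^2+\zeta_2^2}=\frac{s}{s+1}.
$$

Form the ratio of the standard deviations of the two gains at Bob, and the same ratio at Eve. Let $\chi\ge1$ be the larger ratio divided by the smaller. Maximizing in (16) gives

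$$
d=\frac{\sqrt\chi-1}{\sqrt\chi+1},\qquad\frac d{1+d}=\frac12\Big(1-\frac1{\sqrt\chi}\Big).
$$

At high power, ordinary secrecy retains a vanishing share of the Shannon sum capacity. With declassification the share is asymptotically between $\frac12(1-\chi^{-1/2})$ and $\frac12$. Hence the coefficient $1/4$ in (18) cannot be lowered for this class of channels. The lower bound on the share is unaffected by multiplying both of Eve's gains by a constant, however large.

## 5. Conclusions

We have studied the secrecy of recent messages when older messages are given to Eve. For a discrete memoryless channel with one user and bounded look-ahead, the capacity is (12), whatever the window length. It lies between the secrecy capacity and the midpoint of the secrecy and Shannon capacities, and it can require an unbounded number of layers even for binary inputs. For two users we have given inner and outer bounds, and the sum capacity when Bob is less noisy. In the fading model of Section 4 with $d>0$, declassification allows rates of order $\log P$, while permanent secrecy allows only $O(\log\log P)$.

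We have not determined the full two-user region, the capacity of a general channel without look-ahead, or the exact coefficient of $\log P$ for a given fading law.

## Appendix: Lemmas for the Layered Code and the Fading Channel

**Lemma A.1.** *For a distributed layering and the index lengths of Section 2, there is a code with properties (a) and (b) and $\epsilon_n=O(n^{-2})$, in which each user's input depends only on its own indices and private randomness. The same holds for the Gaussian layerings of Section 4 with $\mathsf EX_i^2\le P/4$, and the code then meets the power constraint.*

*Proof.* Each user draws a random superposition codebook. For each of its layers $j$, each value of its earlier indices and each value of $M_j$, it draws a word $\overline S_j$ of length $n$. The letters are drawn independently from the law of $S_j$ given that user's earlier layers. As the layering is distributed, this law is $P_{S_j|S_{1:j-1}}$. To transmit, user $i$ draws each input symbol from the law of $X_i$ given its own layers.

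Averaged over the codebooks, the selected words, the inputs and the outputs are i.i.d. in time with the law of the layering. Let $\imath_j^Y$ and $\imath_j^Z$ be the information densities of $\overline S_j$ with $\overline Y$ and with $\overline Z$, conditional on $\overline S_{1:j-1}$. They are sums of $n$ i.i.d. terms with means $b_j$ and $e_j$.

These terms have finite fourth moments. For finite alphabets they are bounded. For Gaussian layers each is a linear combination of two squared standard Gaussians and the logarithm of a variance ratio. That ratio lies between $1$ and $1+P|\widetilde H|^2$, or $1+P|\widetilde G|^2$ for Eve. Hence each sum deviates from its mean by at least $n\delta/2$ with probability $O(n^{-2})$.

*Property (a).* Given $M_{1:j-1}$ and $D_j$, either $M_j$ is known or it has at most $2^{n(b_j-\delta)+1}$ possible values. Bob looks for the unique one whose information density exceeds $n(b_j-\delta/2)$. Given $\overline S_{1:j-1}$, a wrong candidate word is independent of $\overline Y$, so it passes with probability at most $2^{-n(b_j-\delta/2)}$. The mean error probability is at most

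$$
P\big(\imath_j^Y\le n(b_j-\delta/2)\big)+2^{1-n\delta/2}=O(n^{-2}).
$$

*Property (b).* Let $\Pi_j$ be the output law of the memoryless channel $P_{Z|S_{1:j}}$ with input $\overline S_{1:j}$. For fixed codebooks it depends only on $M_{1:j}$. Also $\Pi_m$ is the law of $\overline Z$ given all indices.

Fix $j>\ell$, the values of $M_{1:j-1}$ and $A_j$, and the words $\overline S_{1:j-1}$. As $K_j$ varies, the likelihood ratios $d\Pi_j/d\Pi_{j-1}$ are i.i.d. with mean one, and there are at least $2^{n(e_j+\delta)}$ of them. Split each ratio according to whether it exceeds $T=2^{n(e_j+\delta/2)}$. The part above $T$ has expected mass $P(\imath_j^Z>\log T)$. The other part has second moment at most $T$. This gives the soft covering bound [17]

$$
\mathsf E\big\|\operatorname{avg}_{K_j}\Pi_j-\Pi_{j-1}\big\|\le P\big(\imath_j^Z>\log T\big)+2^{-n\delta/4}=O(n^{-2}).\tag{19}
$$

Now $P_{\overline Z|M_{1:j-1},A_j}$ is the average of $\Pi_m$ over $(K_j,M_{j+1},\ldots,M_m)$. Write

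$$
\Pi_m-\Pi_{j-1}=\sum_{j'=j}^m(\Pi_{j'}-\Pi_{j'-1}).
$$

In term $j'$, average over $K_{j'}$ first. By (19) and convexity of the norm, the distance in (b) has mean $O(n^{-2})$.

By Markov's inequality, with probability at least $3/4$ the codebooks make the sum of all these errors and distances at most four times its mean. In the Gaussian case, each user's codebook has average power above $P$ with probability at most $1/4$. So some pair of codebooks meets all the requirements. $\square$

The next lemma is a single-letter form of the aligned images argument of [18]. We include a proof because our gains and inputs may be unbounded.

**Lemma A.2.** *For the channel of Section 4 there is a constant $c$, depending only on the laws of the gains, with the following property. For every $X\in\mathbb R^2$ that has finite second moment and is independent of the gains and noises, and every $0<\varepsilon\le1$,*

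$$
\big|I(X;Y|\widetilde H)-I(X;Z|\widetilde G)\big|\le\varepsilon\,\mathsf E\log(2+|X|)+\log\frac1\varepsilon+c.
$$

*Proof.* Logarithms are natural, and $c_1,c_2,c_3$ depend only on the laws of the gains. Fix a value $\tilde h\ne0$ of $\widetilde H$, and put $Q=\lfloor\tilde h\cdot X/|\tilde h|\rfloor$. It has finite entropy, and $|Q|\le|X|+1$. Given $Q$, the variable $\tilde h\cdot X$ lies in an interval of length $|\tilde h|$. Hence

$$
I(X;Y|\widetilde H=\tilde h)\le H(Q)+\tfrac12\log\big(1+|\tilde h|^2\big).\tag{20}
$$

For each possible value $q$ of $Q$, draw $x_q$ from the law of $X$ given $Q=q$, independently of everything else. Write $\mathbf x=(x_q)$. Then $x_Q$ has the law of $X$, so we may take $X=x_Q$. This gives

$$
I(X;Z|\widetilde G)=I(Q,\mathbf x;Z|\widetilde G)\ge H(Q)-H(Q|Z,\widetilde G,\mathbf x).\tag{21}
$$

To bound the last term, define the weights

$$
w_q=(1+|q|)^{-\varepsilon}\exp\big(-\tfrac12(Z-\widetilde G\cdot x_q)^2\big).
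$$

We have $Z-\widetilde G\cdot x_q=\xi'+\widetilde G\cdot(x_Q-x_q)$ and $|x_Q-x_q|\ge|Q-q|-1$. The components of $\widetilde G$ are independent with bounded densities, so for $v\neq0$ the density of $\widetilde G\cdot v$ is at most $c_1/|v|$. The exponential in $w_q$ is also at most one. Therefore

$$
\mathsf E[w_q\,|\,Q,\mathbf x]\le\frac{c_2\,(1+|q|)^{-\varepsilon}}{1+|Q-q|}\le c_2\Big[(1+|q|)^{-1-\varepsilon}+(1+|Q-q|)^{-1-\varepsilon}\Big].
$$

Summing gives $\mathsf E\sum_qw_q\le c_3/\varepsilon$. In particular, the normalized weights form a probability law that is a function of $(Z,\widetilde G,\mathbf x)$. Conditional entropy is at most the expected logarithmic loss of any such law. With Jensen's inequality,

$$
H(Q|Z,\widetilde G,\mathbf x)\le\mathsf E\log\frac{\sum_qw_q}{w_Q}\le\log\frac{c_3}{\varepsilon}+\varepsilon\,\mathsf E\log(2+|X|)+\frac12.
$$

Combine this with (20) and (21), and average over $\tilde h$. This bounds the difference in one direction. Interchanging the two receivers bounds it in the other. $\square$
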